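# Functional Regression with Arbitrarily Many Stochastic Trends and Error Contamination: Gaussian Inference in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on a cointegrated functional time series observed with error. For finitely many stochastic trends, Nam and Seo (2025) proved consistency of a slope estimator and, under eigenvalue spacing conditions, asymptotic normality of the partial effects that are estimated more slowly than $\sqrt T$. We allow the number of trends to be unknown and possibly infinite, and we impose no spacing conditions. A closed-form estimator is consistent whenever the slope is identified. It admits a Gaussian approximation, with an estimable covariance, uniformly over all directions of perturbation. In long-run directions the limit is Gaussian without any correction for endogeneity or measurement error. With infinitely many trends the usual rate $T$ is unattainable. Over a range of smoothness classes, our normal limit holds at the minimax rate up to an arbitrarily slowly diverging factor.

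## 1 Introduction

Many economic and climate variables are recorded as one curve per period. Regression on stationary curves has a developed theory; see Hall and Horowitz (2007) and, for endogenous or mismeasured regressors, Florens and Van Bellegem (2015), Chen et al. (2022) and Seong and Seo (2025).

Nam and Seo (2025), henceforth NS, study the model $y_t=f(x_t)+u_t$ when $x_t$ is cointegrated and observed with error. Their main results, Theorems 4.3 and 4.4, establish consistency of an autocovariance-based estimator of $f$ and asymptotic normality of the estimated partial effect $f(\zeta)$. These results have three limitations.

1. The number $d_N$ of stochastic trends must be finite, and known or consistently estimated. This excludes even a functional random walk with full-rank innovations.
2. The eigenvalues of an autocovariance-based operator must satisfy spacing conditions.
3. The normal limit centered at $f(\zeta)$ covers only directions $\zeta$ estimated more slowly than $\sqrt T$. For long-run directions, their Theorem 4.2 gives a nonstandard limit with nuisance terms.

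We remove all three. For any $d_N\in\{0,1,\dots,\infty\}$, our estimator is consistent under a necessary and sufficient identification condition (Corollary 4.1). Our main result, Theorem 4.2, is a Gaussian approximation that is uniform in $\zeta$. It yields valid confidence intervals in every direction, and standard normal $t$-ratios under a nondegeneracy condition. Section 4.4 shows that the resulting long-run inference is essentially rate optimal when $d_N=\infty$.

The estimator combines two known ideas. One is the use of lags as instruments, as in Chen et al. (2022) and NS. The other is regression on low-frequency transforms, developed for finite-dimensional systems by Chen and Hurvich (2003), Phillips (2014) and Hwang and Sun (2018). The proofs adapt the lower-tail method of Koltchinskii and Mendelson (2015) and the leave-one-out resolvent method of Silverstein and Bai (1995); see Cheng and Montanari (2024) for ridge regression with independent Hilbert-valued data. Our lower bound rests on the shrinking of the small Gram eigenvalues of many random walks, an effect studied by Mei and Shi (2024).

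Among recent papers, Nam and Seo (2026) obtain feasible long-run inference for a functional response and a finite-dimensional integrated regressor. Seo (2026) tests hypotheses that specify the entire slope, without spectral conditions, for stationary data. Phillips and Jiang (2025) study unit-root curves in a parametric autoregression. To our knowledge, no distribution theory is available for an operator slope with infinitely many trends.

Section 2 collects preliminaries and Section 3 states the model. Section 4 contains the results, Section 5 works out an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are real and separable. We write $a\otimes b=\langle a,\cdot\rangle b$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$, and $A\preceq B$ means that $B-A$ is nonnegative. For a random element, $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. The long-run covariance of a centered stationary process is ${\rm lrv}(X_t)=\sum_{j\in\mathbb Z}\mathbb E[X_0\otimes X_j]$. The letters $c$ and $C$ denote positive constants that do not depend on $T$.

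Let $\{\varepsilon_t\}$ be iid. A process of the form $X_t=\mathsf G(\varepsilon_t,\varepsilon_{t-1},\dots)$ is called *causal*. Following Wu (2005), let $X_j'$ be $X_j$ with $\varepsilon_0$ replaced by an independent copy, and set
$$\delta_{j,r}=\|X_j-X_j'\|_r,\qquad [X]_r=\|X_0\|_r+\sum_{j\ge0}(1+j)^3\delta_{j,r}.$$
Hölder's inequality gives $[X\otimes Y]_{r/2}\le[X]_r[Y]_r$. Lagging a process $\ell$ times multiplies $[X]_r$ by at most $(1+\ell)^3$.

### 2.2 Cointegrated $\mathcal H$-valued time series

The regressor takes values in $\mathcal H$ and has the form
$$x_t=\mu_x+\sum_{s=1}^t\xi_s+\eta_t.$$
Here $\xi_t$ is a centered function of $\varepsilon_t$ with covariance operator $\Omega$, and $\eta_t$ is centered and causal. For the linear processes in NS, this is the Phillips–Solo decomposition.

The stationary and nonstationary subspaces are $\mathcal H^S=\ker\Omega$ and $\mathcal H^N=(\mathcal H^S)^\perp$, with orthogonal projections ${\rm P}^S$ and ${\rm P}^N$. We place no restriction on $d_N=\dim\mathcal H^N$.

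## 3 Proposed model

Let $y_t=\mu+f(x_t)+u_t$ take values in a Hilbert space $\mathcal H_y$. We observe $y_t$ and $\tilde x_t=x_t+e_t$, so that
$$y_t=\mu+f(\tilde x_t)+\tilde u_t,\qquad \tilde u_t=u_t-f(e_t).\tag{1}$$
Put $\tilde\eta_t=\eta_t+e_t$, $f^N=f{\rm P}^N$ and $f^S=f{\rm P}^S$.

**Assumption 1.** The operator $f$ is Hilbert–Schmidt. The processes $\tilde\eta_t$ and $\tilde u_t$ are centered and causal. For some $p>4$, $[\tilde\eta]_p+[\tilde u]_p<\infty$ and
$$\|\langle\xi_0,h\rangle\|_p\le C\|\Omega^{1/2}h\|\quad\text{for all }h\in\mathcal H.\tag{2}$$

**Assumption E.** For a known $\kappa\ge0$, $\mathbb E[\Delta\tilde x_{t-\ell}\otimes\tilde u_t]=0$ for all $\ell\ge\kappa$.

Condition (2) holds if $\xi_0$ is Gaussian, or if $d_N<\infty$ and $\|\xi_0\|_p<\infty$. Our moment and dependence conditions replace the mixing and weak convergence conditions of NS; neither set contains the other. Assumption E follows from their orthogonality and martingale difference conditions when $u_t$ is also uncorrelated with $e_{t-\ell}$ for $\ell\ge\kappa$.

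For $h\in\mathcal H^S$, let $d_\ell(h)=\mathbb E[\langle\tilde\eta_t,h\rangle\Delta\tilde x_{t-\ell}]$. The identification condition is
$$h\in\mathcal H^S\ \text{ and }\ d_\ell(h)=0\ \text{ for all }\ell\ge\kappa\quad\Longrightarrow\quad h=0.\tag{3}$$
We have $\sum_{\ell\ge\kappa}{\rm P}^Sd_\ell(h)=\mathbb E[\langle\tilde\eta_t,h\rangle{\rm P}^S\tilde\eta_{t-\kappa}]$. Hence (3) follows from injectivity of this lag-$\kappa$ autocovariance on $\mathcal H^S$, which is what the method of NS relies on.

We allow general instruments, which may depend on $T$.

**Assumption 2.** The observed causal process $z_t$ takes values in a Hilbert space $\mathcal Z$, and $\mathbb E[z_t\otimes\Delta\tilde u_t]=0$. For some $n=n_T\ge1$, $[z]_p\le C\sqrt n$, and $[\langle a,z\rangle]_p\le C\|a\|$ for all $a\in\mathcal Z$. The weight $\hat\Xi$ is a nonnegative self-adjoint operator on $\mathcal Z$ with $\|\hat\Xi-I\|=o_p(1)$.

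Write $\Gamma=\mathbb E[\Delta\tilde x_t\otimes z_t]$ and $D=\Gamma^*\Gamma$. Three choices are of interest.

* **Stacked lags.** Take $z_t=(2^{-\ell}\Delta\tilde x_{t-\kappa-\ell})_{1\le\ell\le\lceil\log T\rceil}$, $\hat\Xi=I$ and $n=1$. Assumption 2 then follows from Assumptions 1 and E. If $D_\infty$ is the version of $D$ with all lags, then $T\|D-D_\infty\|\to0$.
* **Two-stage least squares.** Take $n$ linear functionals of the same lags, and let $\hat\Xi$ be the inverse of their sample second-moment matrix. Our statistics are then invariant to nonsingular transformations of $z_t$, so Assumption 2 may be checked after normalizing $\mathbb E[z_t\otimes z_t]=I$. Its moment bounds give $\|\hat\Xi-I\|=O_p(n/\sqrt T)$ when $n^2=o(T)$.
* **No instruments.** Take $z_t=0$, $\hat\Xi=I$ and $n=1$. Assumption E is not needed.

## 4 Estimation and inference

### 4.1 Block contrasts

After setting aside the initial observations needed for lags, let $T=mL$ with $L$ even. Split the sample into $m$ consecutive blocks $B_1,\dots,B_m$ of length $L$. For a weight $w\in(0,1]$, put $\psi_s=-\sqrt{w/L}$ for $1\le s\le L/2$ and $\psi_s=\sqrt{w/L}$ for $L/2<s\le L$. Define the Haar contrasts
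$$X_i=\sum_{s=1}^L\psi_s\tilde x_{(i-1)L+s},\qquad i=1,\dots,m.$$
Define $Y_i$, $U_i$ and $E_i$ in the same way from $y_t$, $\tilde u_t$ and $\tilde\eta_t$. The intercepts cancel, and
$$Y_i=f(X_i)+U_i,\qquad X_i=G_i+E_i,\qquad G_i=\sum_{s=1}^L\Psi_s\xi_{(i-1)L+s},$$
where $\Psi_s=\sum_{t=s}^L\psi_t=\sqrt{w/L}\min(s-1,L-s+1)$.

The $G_i$ are iid, and
$$m\,\mathbb E[G_i\otimes G_i]=N\Omega,\qquad N=wm(L^2+2)/12.$$
Moreover, the tent $\Psi$ and the step $\psi$ are almost orthogonal. Thus $G_i$ and $U_i$ are almost uncorrelated even when the regressor is endogenous; see (A.2).

### 4.2 Proposed estimator

Let $\hat\Gamma=T^{-1}\sum_t\Delta\tilde x_t\otimes z_t$. For a penalty $\tau>0$, define
$$\hat J=\sum_{i=1}^mX_i\otimes X_i+T\hat\Gamma^*\hat\Xi\hat\Gamma+\tau I,\qquad
\hat f=\Big(\sum_{i=1}^mX_i\otimes Y_i+\sum_{t=1}^T(z_t\otimes\Delta y_t)\hat\Xi\hat\Gamma\Big)\hat J^{-1}.\tag{4}$$
This is a ridge estimator that pools the contrasts and the instrumental moments. It involves no estimate of $d_N$ or ${\rm P}^N$.

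When $z_t=0$ we denote the estimator by $\hat f^N$. Model (1) also holds with slope $f^N$, error $\tilde u_t+f^S(\tilde\eta_t)$ and a different intercept. Theorems 4.1 and 4.2 therefore apply to $\hat f^N$ with these substitutions.

Our results are expressed through
$$J=N\Omega+TD+\tau I,\quad k={\rm tr}\{N\Omega(N\Omega+\tau I)^{-1}\},\quad M=wm+n,\quad b=\tau\|fJ^{-1/2}\|_{\rm HS}.$$
The number $k$ is the effective number of trends, and $k\le\min\{d_N,\,N\,{\rm tr}(\Omega)/\tau\}$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $M=o(\tau)$. Suppose that either $m\to\infty$ and $k\le c_0m$, where $c_0>0$ depends only on the constants in (2), or $m$ is fixed and $m\ge d_N$. Then*
$$\|(\hat f-f)J^{1/2}\|_{\rm HS}^2=O_p(M+b^2).$$

**Corollary 4.1.** *Let Assumptions 1 and E hold. Use stacked lags with $L\asymp T^{1/3}$, $w=1/m$, $\tau\to\infty$ and $\tau=o(T^{2/3})$. If (3) holds, then $\|\hat f-f\|_{\rm HS}\to_p0$. If (3) fails, the same data satisfy Assumptions 1 and E with two different slopes.*

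**Remark 4.1.** Suppose that $d_N<\infty$, and take $m\ge d_N$ fixed and $w=1$. Then $N\asymp T^2$, and Theorem 4.1 gives $(\hat f-f){\rm P}^N=O_p(T^{-1})$ whenever $M+b^2=O(1)$. The rate of NS on $\mathcal H^N$ is thus recovered from an upper bound on $d_N$.

### 4.3 Statistical inference on a partial effect

**Assumption 3.** $m^2=o(T)$, $n(1+k)=o(m)$, $nM=o(\tau)$, $b^2=o(M)$ and $\|\hat\Xi-I\|=o_p(M^{-1/2})$.

For $\zeta\ne0$, put $\mathsf a=\sqrt T\,\Gamma J^{-1}\zeta$ and
$$\theta=\langle\zeta,J^{-1}\zeta\rangle=N\|\Omega^{1/2}J^{-1}\zeta\|^2+\|\mathsf a\|^2+\tau\|J^{-1}\zeta\|^2,\tag{5}$$
$$V=wN\|\Omega^{1/2}J^{-1}\zeta\|^2\,{\rm lrv}(\tilde u_t)+{\rm lrv}(\langle\mathsf a,z_t\rangle\Delta\tilde u_t).$$
For the sample counterparts, set $\hat r=\hat J^{-1}\zeta$, $\hat\theta=\langle\zeta,\hat r\rangle$, $\hat{\mathsf a}=\sqrt T\,\hat\Xi\hat\Gamma\hat r$ and
$$\hat U_i=Y_i-\hat f(X_i),\qquad\hat\beta_i=L^{-1/2}\sum_{t\in B_i}\langle\hat{\mathsf a},z_t\rangle\{\Delta y_t-\hat f(\Delta\tilde x_t)\},$$
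$$\hat V=\Big(\sum_i\langle X_i,\hat r\rangle^2\Big)\frac1m\sum_i\hat U_i\otimes\hat U_i+\frac1m\sum_i\hat\beta_i\otimes\hat\beta_i.$$
Let $d_{\rm BL}$ denote the bounded Lipschitz distance between laws on $\mathcal H_y$.

**Theorem 4.2.** *Let Assumptions 1–3 hold, with $0\le d_N\le\infty$. There are nonrandom operators $\mathsf B_T$ such that, for every nonrandom sequence $\zeta=\zeta_T\ne0$,*
$$d_{\rm BL}\Big(\theta^{-1/2}\{\hat f(\zeta)-f(\zeta)-\mathsf B_T\zeta\},\ \mathcal N(0,V/\theta)\Big)\to0,\tag{6}$$
$$\hat\theta/\theta\to_p1,\qquad\|\hat V-V\|_{\rm tr}=o_p(\theta).\tag{7}$$
*The bias satisfies*
$$\|\mathsf B_T\zeta\|\le C(b+wm/\sqrt\tau)\,\theta^{1/2}.\tag{8}$$
*If $z_t=0$, then also $\|\mathsf B_T\Omega\|\le C\tau/N$.*

**Corollary 4.2.** *Suppose in addition that $b\to0$ and $wm=o(\sqrt\tau)$. Fix $\varphi\in\mathcal H_y$.*

*(i) For any $\epsilon>0$ and $x>0$,*
$$\liminf_{T\to\infty}\ \inf_{\zeta\ne0}\ \mathbb P\Big\{|\langle\hat f(\zeta)-f(\zeta),\varphi\rangle|\le x\big(\langle\hat V\varphi,\varphi\rangle+\epsilon\hat\theta\big)^{1/2}\Big\}\ge\mathbb P\{|\mathcal N(0,1)|\le x\}.$$

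*(ii) Along any sequence $\zeta_T$ with $\liminf\langle V\varphi,\varphi\rangle/\theta>0$,*
$$\langle\hat f(\zeta)-f(\zeta),\varphi\rangle\big/\langle\hat V\varphi,\varphi\rangle^{1/2}\to_d\mathcal N(0,1).$$

*(iii) If $w=1$, $\tau=o(N)$ and $\zeta=\Omega^{1/2}\zeta_0$ for a fixed nonzero $\zeta_0\in\mathcal H^N$, then*
$$\frac{T}{\sqrt{12m}}\{\hat f(\zeta)-f(\zeta)\}\to_d\mathcal N\big(0,\|\zeta_0\|^2\,{\rm lrv}(\tilde u_t)\big).\tag{9}$$

Part (i) concerns the coverage of each interval, not simultaneous coverage.

**Remark 4.2.** The tuning conditions of Theorem 4.2 and part (i) can be met for every $\Omega$ and every identified $f$, with no smoothness assumption. Use stacked lags with $m\asymp T^{1/3}$ and $w=L^{-2}$. Then $N\asymp m$, $k\le Cm/\tau$ and $wm\to0$. For each fixed $\tau$, $b\to0$ by the argument in the proof of Corollary 4.1. It therefore suffices to let $\tau\to\infty$ slowly enough.

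Mild smoothness gives explicit rules. Suppose that $f=F_1\Omega^{\nu}+F_2D_\infty^{\nu}$, with $F_1,F_2$ Hilbert–Schmidt and $0<\nu\le1/2$. The spectral theorem gives
$$b^2\le C\tau\{(\tau/N)^{2\nu}+(\tau/T)^{2\nu}\},$$
so $\tau=\log T$ works for every $\nu$. If also $d_N<\infty$, as in NS, one may instead take $w=1$, $m\asymp\log T$ and $\tau=\log^3T$. This single choice gives (i) for all $\zeta$, and gives (9) for every nonzero $\zeta\in\mathcal H^N$.

### 4.4 Optimality with infinitely many trends

The rate in (9) is slower than $T$. We now show that such a loss is unavoidable when $d_N=\infty$.

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the nonzero eigenvalues of $\Omega$, with eigenvectors $v_j$. For a positive nonincreasing sequence $\sigma_j$, define
$$\mathcal F=\Big\{f:\ f=f^N,\ \sum_j\sigma_j^{-2}\|f(v_j)\|^2\le1\Big\},\qquad K=\max\{j:\lambda_j\sigma_j^2\ge j^2/T^2\}.$$
Then $K\to\infty$ and $K=o(T)$.

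**Theorem 4.3.** *Let $x_t$ be a Gaussian random walk with known $\Omega$ and $d_N=\infty$. Let $e_t=0$, and let $u_t$ be a unit vector $\varphi$ times iid standard normal variables independent of $\{x_t\}$. For every $\epsilon>0$ there is $c>0$ such that, for all large $T$, every estimator $\check f$ and every $\zeta$,*
$$\sup_{f\in\mathcal F}\mathbb P\Big\{\langle\check f(\zeta)-f(\zeta),\varphi\rangle^2\ge\frac{cK}{T^2}\sum_{j\le K}\frac{\langle\zeta,v_j\rangle^2}{\lambda_j}\Big\}\ge1-\epsilon,$$
$$\sup_{f\in\mathcal F}\mathbb P\Big\{\|\check f-f\|_{\rm HS}^2\ge\frac{cK^2}{T^2\lambda_{\lceil K/8\rceil}}\Big\}\ge1-\epsilon.$$

Thus no direction with ${\rm P}^N\zeta\ne0$ can be estimated faster than $T/\sqrt K$, however smooth it is. The next result matches these bounds under Assumption 1 alone. In particular, the measurement errors may be correlated at all lags.

**Corollary 4.3.** *Let Assumption 1 hold with $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$. Suppose that $f^N\in\mathcal F$ with $\sigma_j=j^{-s}$, $s>0$, so that $K\asymp T^{2/(2s+\alpha+2)}$. Compute $\hat f^N$ with $w=1$ and $\tau=NK^{-\alpha}$.*

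*(i) If $2s\le\alpha$ and $m$ is a sufficiently large constant multiple of $K$, then $\hat f^N$ attains the minimax rate:*
$$\|\hat f^N-f^N\|_{\rm HS}^2=O_p\big(T^{-4s/(2s+\alpha+2)}\big).$$

*(ii) Let $2-\alpha<2s\le\alpha-1$. Take any $m$ with $m/K\to\infty$ and $m=o(\min\{K^{1+s},\sqrt T\})$. For every nonzero $\zeta\in{\rm ran}\,\Omega$, (9) holds for $\hat f^N$, with $\tilde u_t$ replaced by $\tilde u_t+f^S(\tilde\eta_t)$.*

In (ii), the ratio $m/K$ may diverge arbitrarily slowly. The rate in (i) is slower than the one obtained by substituting $T^2$ for the sample size in the stationary rate $T^{-2s/(2s+\alpha+1)}$ of Hall and Horowitz (2007).

## 5 An example

We verify Corollary 4.2(ii) for rough directions, in a model where both subspaces are infinite-dimensional. Let $\{v_j\}$ and $\{v_j'\}$ be orthonormal bases of $\mathcal H^N$ and $\mathcal H^S$, and let $\alpha>2$. Take the following mutually independent Gaussian components.

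* The $\langle x_t,v_j\rangle$ are random walks with innovation variances $\asymp j^{-\alpha}$.
* The $\langle x_t,v_j'\rangle$ are AR(1) processes with coefficient $1/2$ and variances $\asymp j^{-\alpha}$. Ties are allowed.
* The $e_t$ are iid, with independent coordinates whose variances are $O(j^{-\alpha})$.
* The $u_t$ are iid with ${\rm Var}\langle u_t,\varphi\rangle>0$.

Assume that $\sum_jj^{2s}(\|f(v_j)\|^2+\|f(v_j')\|^2)<\infty$ for some $s\in(1,\alpha/2]$, and choose $\gamma\in(2,2s)$. Use two-stage least squares with instruments $\langle\Delta\tilde x_{t-2},v_j'\rangle$, $j\le n$, and
$$n\asymp T^{1/(\alpha+\gamma)},\qquad\tau=n^\gamma,\qquad m\asymp n^2\log n,\qquad w=m/T.$$
Then $N\asymp T$, and $J$ is diagonal with entries $\asymp T(j^{-\alpha}+n^{-\alpha})$. Hence $k\asymp M\asymp n$, $wm\to0$ and $b^2=O(n^{\gamma-2s})$. Assumption 3 and the bias conditions of Corollary 4.2 follow.

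Now let $|\langle\zeta,v_j\rangle|=O(j^{-\delta})$ and $|\langle\zeta,v_j'\rangle|\asymp j^{-\delta}$ with $\delta>1/2$. Direct summation gives
$$\theta\asymp\|\mathsf a\|^2\asymp T^{-1}\sum_{j\le n}j^{\alpha-2\delta}.$$
Summation by parts shows that ${\rm lrv}(\langle\mathsf a,z_t\rangle\Delta\tilde u_t)=\mathbb E\langle\mathsf a,\Delta z_t\rangle^2\,\mathbb E[\tilde u_t\otimes\tilde u_t]$. The standardized instruments are independent and have negative first autocorrelations, so $\mathbb E\langle\mathsf a,\Delta z_t\rangle^2\ge2\|\mathsf a\|^2$.

The $t$-ratio is therefore asymptotically standard normal for every $\delta>1/2$. This covers both the root-$T$ directions, where $2\delta>\alpha+1$, and the slower ones.

## 6 Concluding Remarks

Gaussian inference in error-contaminated functional cointegrating regression requires neither finitely many trends nor separated eigenvalues. Infinitely many trends lower the best attainable long-run rate, and the normal limit then costs only an arbitrarily slowly diverging factor. We have proved optimality only for the long-run slope and in the ranges of Corollary 4.3. Data-driven tuning and finite-sample performance remain to be studied.

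# Appendix

## A Mathematical preliminaries

**Lemma A.1.** *Let $X$ be centered and causal, and let $r\ge2$.*

*(i) $\|\sum_tc_tX_t\|_r\le C(\sum_tc_t^2)^{1/2}[X]_r$.*

*(ii) $\|X_t-\mathbb E[X_t\mid\varepsilon_t,\dots,\varepsilon_{t-g+1}]\|_r\le\Theta_g:=\sum_{j\ge g}\delta_{j,r}$, and $\sum_g(1+g)^2\Theta_g\le[X]_r$.*

*(iii) Let $X^{(1)},\dots,X^{(\ell)}$, $2\le\ell\le4$, be real, centered and causal, with $[X^{(i)}]_{r_i}\le C$ and $\sum_i1/r_i\le1$. Then*
$$\sum_{t_2,\dots,t_\ell}|{\rm cum}(X_0^{(1)},X_{t_2}^{(2)},\dots,X_{t_\ell}^{(\ell)})|\le C.$$
*For $\ell=2$, the summand may be multiplied by $|t_2|$.*

*Proof.* Parts (i) and (ii) follow Wu (2005). For (i), write $X_t=\sum_{j\ge0}\mathcal P_{t-j}X_t$, where $\mathcal P_s$ is the martingale projection associated with $\varepsilon_s$. Since $\|\mathcal P_{t-j}X_t\|_r\le\delta_{j,r}$, the claim follows from Burkholder's inequality for each $j$.

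For (ii), add one earlier innovation at a time to the conditioning set. Adding $\varepsilon_{t-j}$ changes the conditional expectation by at most $\delta_{j,r}$ in $L^r$.

For (iii), order the time points and let $g$ be the largest gap. Replace the variables after this gap by their approximations from (ii). The cumulant then vanishes by independence. By multilinearity and Hölder's inequality, the original cumulant is at most $C\sum_i\Theta_g^{(i)}$. There are at most $C(1+g)^{\ell-2}$ configurations with largest gap $g$. ∎

A superscript $\circ$ on a quantity from block $i$ denotes its conditional expectation given $\{\varepsilon_t:t\in B_i\}$. Such quantities are iid across blocks, and $X_i^\circ=G_i+E_i^\circ$. Lemma A.1 gives
$$\|U_i\|_p+\|E_i\|_p\le C\sqrt w,\qquad\|U_i-U_i^\circ\|_p+\|E_i-E_i^\circ\|_p\le C\sqrt{w/L}.\tag{A.1}$$

Extend $\Psi$ and $\psi$ by zero. Since $\Psi_s-\Psi_{s+1}=\psi_s$, we have $\sum_s\Psi_s\psi_s=\frac12\sum_s\psi_s^2=w/2$. Also $|\Psi_s-\Psi_{s+j}|\le j\sqrt{w/L}$, so $|\sum_s\Psi_s\psi_{s+j}|\le w(j+1/2)$ for $j\ge0$.

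The operator $\mathbb E[\xi_0\otimes\tilde u_j]$ vanishes for $j<0$. For $j\ge0$ it equals $\mathbb E[\xi_0\otimes(\tilde u_j-\tilde u_j')]$, whose Hilbert–Schmidt norm is at most $C\delta_{j,2}$. The same holds for $\tilde\eta$. Therefore
$$\|\mathbb E[G_i\otimes U_i]\|_{\rm HS}+\|\mathbb E[G_i\otimes E_i]\|_{\rm HS}\le Cw.\tag{A.2}$$
Together with (A.1), this gives
$$\|m\mathbb E[X_1^\circ\otimes U_1^\circ]\|_{\rm HS}+\|m\mathbb E[X_1^\circ\otimes X_1^\circ]-N\Omega\|_{\rm HS}\le Cwm.\tag{A.3}$$

Put $A=NJ^{-1/2}\Omega J^{-1/2}$. Then $0\preceq A\preceq I$ and ${\rm tr}\,A\le k$. Condition (2), Lemma A.1(i) and Minkowski's inequality give
$$\|\langle J^{-1/2}G_i,h\rangle\|_p\le Cm^{-1/2}\|A^{1/2}h\|,\qquad\|J^{-1/2}G_i\|_p^2\le Ck/m.\tag{A.4}$$

**Lemma A.2.** *Let $\chi_1,\dots,\chi_m$ be iid in $\mathcal H$, with $\mathbb E\langle\chi_1,h\rangle^4\le C_0$ for all unit $h$. There is $c>0$, depending only on $C_0$, such that if $\mathbb E\|\chi_1\|^2\le cm$, then*
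$$\mathbb P\Big\{m^{-1}\sum_i\chi_i\otimes\chi_i\succeq\mathbb E[\chi_1\otimes\chi_1]-\tfrac14I\Big\}\ge1-e^{-cm}.$$

*Proof.* Let $\phi(t)=\min(t^2,a^2)$ with $a^2=12C_0$. For unit $h$, $\mathbb E\phi(\langle\chi_1,h\rangle)\ge\mathbb E\langle\chi_1,h\rangle^2-1/12$. Consider
$$\sup_{\|h\|=1}\Big\{\mathbb E\phi(\langle\chi_1,h\rangle)-m^{-1}\sum_i\phi(\langle\chi_i,h\rangle)\Big\}.$$
Since $\phi$ is $2a$-Lipschitz, symmetrization and contraction bound the mean of this supremum by $4a(\mathbb E\|\chi_1\|^2/m)^{1/2}$. This is at most $1/12$ for small $c$. By the bounded differences inequality, the supremum exceeds its mean by $1/12$ with probability at most $\exp\{-m/(72a^4)\}$. Finally, $\phi(t)\le t^2$. ∎

The inequalities just used can be found in Boucheron et al. (2013), as can the Efron–Stein inequality. The latter states that a Hilbert-valued function $\Phi$ of independent variables satisfies
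$$\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\sum_i\mathbb E\|\Phi-\Phi_i\|^2$$
whenever $\Phi_i$ does not depend on the $i$th variable.

The next lemma is the main step. Put $g_i=J^{-1/2}X_i^\circ$ and
$$A_0=m\mathbb E[g_1\otimes g_1],\qquad S_0=m\mathbb E[g_1\otimes U_1^\circ],\qquad Q=\Big(\sum_ig_i\otimes g_i+I-A\Big)^{-1}.$$
The inverse exists because $I-A\succeq\tau J^{-1}$.

**Lemma A.3.** *Let Assumptions 1–3 hold. Then $\mathbb P\{\|Q\|\le2\}\to1$. There are nonrandom numbers $\rho\to1$ such that, with $\bar Q=(\rho A_0+I-A)^{-1}$, the following hold for any nonrandom unit vectors $h=h_T$ and Hilbert–Schmidt operators $F=F_T$.*

*(i) $\|(Q-I)h\|^2+\sum_i\langle g_i,(Q-I)h\rangle^2=o_p(1/n)$.*

*(ii) $F(Q-\bar Q)h=O_p(m^{-1/2}\|F\|_{\rm HS})$.*

*(iii) $\sum_i\langle g_i,(Q-I)h\rangle U_i^\circ=\rho S_0\bar Qh-S_0h+o_p(1)$.*

*Proof.* Write $g_1=g'+g''$ with $g'=J^{-1/2}G_1$. By (A.1), $\|g''\|_p^2\le Cw/\tau=o(1/m)$. Hence (A.3), (A.4) and Minkowski's inequality give
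$$\begin{gathered}\|Fg_1\|_p\le Cm^{-1/2}\|F\|_{\rm HS},\qquad\|g_1\|_p^2\le C(1+k)/m,\\ \|A_0-A\|\le Cwm/\tau,\qquad\|S_0\|_{\rm HS}\le Cwm/\sqrt\tau=o(\sqrt m).\end{gathered}\tag{A.5}$$

*Truncation.* Let $Q_1$ and $Q_{12}$ be defined like $Q$, omitting the indicated terms. By Lemma A.2, each of $Q$, $Q_1$ and $Q_{12}$ has norm at most 2 with probability at least $1-e^{-cm}$ for large $T$. Let $R$, $R_1$ and $R_{12}$ equal the corresponding operator when its norm is at most 2, and zero otherwise.

Put $q=\langle g_1,R_1g_1\rangle$, $\pi=(1+q)^{-1}$ and $\rho=\mathbb E\pi$. Since $\mathbb Eq\le2\mathbb E\|g_1\|^2\to0$, we have $\pi\to1$ in every $L^r$ with $r<\infty$. Because $Q\preceq Q_1$, the Sherman–Morrison formula gives, on $\{\|Q_1\|\le2\}$,
$$R=R_1-\pi\,(R_1g_1)\otimes(R_1g_1),\qquad Rg_1=\pi R_1g_1.\tag{A.6}$$
The same identities relate $R_1$ to $R_{12}$.

Normalize $\|F\|_{\rm HS}=1$. Every variable to which we apply (A.6) has $L^{p/2}$ norm bounded by a power of $m$. Since $p>4$, the exceptional event contributes $O(e^{-cm})$ in $L^2$ by Hölder's inequality. We omit these terms below.

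*Proof of (i).* Let $Z=\sum_ig_i\otimes g_i-A$, so that $(Q-I)h=-QZh$. By (A.5),
$$\mathbb E\|Zh\|^2\le C(1+k)/m+C(wm/\tau)^2=o(1/n).$$
Also $\sum_i\langle g_i,QZh\rangle^2\le\langle Zh,QZh\rangle$. This proves (i). The same argument gives $\mathbb E\|(R_1-I)h\|^2\to0$.

*Concentration of $\pi$.* We claim that
$$\|\pi-\rho\|_2=o(m^{-1/2}).\tag{A.7}$$
It suffices to prove ${\rm Var}(q)=o(1/m)$. The variable $q'=\langle g',R_1g'\rangle$ satisfies $\|q-q'\|_2=o(m^{-1/2})$, so we may consider $q'$ instead.

Write $g'=\sum_sc_s\chi_s$ with $c_s=\Psi_s/(\sum_t\Psi_t^2)^{1/2}$. The $\chi_s$ are iid and centered, with covariance $A/m$ and $\mathbb E\|\chi_s\|^4\le Ck^2/m^2$. Also $\sum_sc_s^2=1$ and $\max_sc_s^2\le3/L$. Separating the diagonal and off-diagonal terms gives
$${\rm Var}(q'\mid R_1)\le\frac{Ck^2}{Lm^2}+\frac{2\,{\rm tr}(R_1AR_1A)}{m^2}\le\frac{Ck^2}{Lm^2}+\frac{8k}{m^2}=o(1/m),$$
because $k=o(m)$ and $m=o(L)$. The conditional mean is $m^{-1}{\rm tr}(R_1A)$. By Efron–Stein and (A.6), its variance is at most $Cm^{-1}\mathbb E\|g_2\|^4=o(1/m)$. This proves (A.7).

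Now let $\omega$ be a Hilbert-valued function of the innovations in $B_1$, with $\|\omega\|_p\le C$. The operator $R_1$ is independent of $(g_1,\omega)$. By (A.5)–(A.7), uniformly in unit $h$,
$$\big\|m\mathbb E[\langle g_1,Rh\rangle\omega]-\rho\,m\mathbb E[g_1\otimes\omega]\,\mathbb E[R_1]h\big\|\le m\|\pi-\rho\|_2\|\langle g_1,R_1h\rangle\|_4\|\omega\|_4=o(1).\tag{A.8}$$

*Proof of (ii).* By (A.5) and (A.6), $\|\mathbb ER-\mathbb ER_1\|\le C/m$. Apply (A.8) with $\omega=\sqrt m\langle g_1,h'\rangle$ and take the supremum over unit $h$ and $h'$. In operator norm,
$$\mathbb E\Big[\Big(\sum_ig_i\otimes g_i\Big)R\Big]=\rho A_0\mathbb ER+o(m^{-1/2}).$$
Since $\mathbb E[Q^{-1}R]=\mathbb P\{\|Q\|\le2\}I$, we obtain $(\rho A_0+I-A)\mathbb ER=I+o(m^{-1/2})$. As $\rho A_0+I-A=I+o(1)$,
$$\|\mathbb ER-\bar Q\|=o(m^{-1/2}).\tag{A.9}$$
Efron–Stein gives
$$\mathbb E\|F(R-\mathbb ER)h\|^2\le m\,\mathbb E\big[\|FR_1g_1\|^2\langle g_1,R_1h\rangle^2\big]\le C/m.$$
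This proves (ii).

*Proof of (iii).* Let $\Phi=\sum_i\langle g_i,(R-I)h\rangle U_i^\circ$. By (A.8), (A.9) and $\|S_0\|=o(\sqrt m)$,
$$\mathbb E\Phi=\rho S_0\bar Qh-S_0h+o(1).$$
Put $S_1=\sum_{i\ne1}g_i\otimes U_i^\circ$ and $\Phi_1=S_1(R_1-I)h$. By (A.6),
$$\Phi-\Phi_1=\langle g_1,(R_1-I)h\rangle U_1^\circ+(\pi-1)\langle g_1,R_1h\rangle U_1^\circ-\pi\langle g_1,R_1h\rangle S_1R_1g_1.$$
Condition on the other blocks and use (A.5) and Hölder's inequality. The second moments of the three terms are at most
$$Cm^{-1}\mathbb E\|(R_1-I)h\|^2,\qquad Cm^{-1}\|1-\pi\|_{2p/(p-4)}^2,\qquad Cm^{-2}\mathbb E\|S_1\|_{\rm HS}^2.$$
Each is $o(1/m)$, since $\mathbb E\|S_1\|_{\rm HS}^2\le C(1+k)+\|S_0\|_{\rm HS}^2=o(m)$. Efron–Stein now gives $\Phi-\mathbb E\Phi=o_p(1)$. ∎

## B Proofs

### B.1 Proofs of the results in Section 4.2

Define $\hat{\mathsf X}:\mathcal H\to\mathbb R^m\oplus\mathcal Z$ and $\mathsf U:\mathbb R^m\oplus\mathcal Z\to\mathcal H_y$ by
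$$\hat{\mathsf X}h=\big((\langle X_i,h\rangle)_i,\sqrt T\hat\Gamma h\big),\qquad\mathsf U(c,a)=\sum_ic_iU_i+\mathsf U_Sa,$$
where $\mathsf U_S=T^{-1/2}\sum_tz_t\otimes\Delta\tilde u_t$. With $\mathsf W=I\oplus\hat\Xi$, definition (4) becomes
$$\hat J=\hat{\mathsf X}^*\mathsf W\hat{\mathsf X}+\tau I,\qquad\hat f-f=(\mathsf U\mathsf W\hat{\mathsf X}-\tau f)\hat J^{-1}.\tag{B.1}$$
By Lemma A.1(i) and (A.1),
$$\|\mathsf U_S\|_{\rm HS}^2+T\|\hat\Gamma-\Gamma\|_{\rm HS}^2=O_p(n),\qquad\|\mathsf U\|_{\rm HS}^2=O_p(M).\tag{B.2}$$

**Proof of Theorem 4.1.** Let $\mathsf X_Gh=((\langle G_i,h\rangle)_i,\sqrt T\Gamma h)$. We first show that $J\preceq O_p(1)(\mathsf X_G^*\mathsf X_G+\tau I)$.

If $m\to\infty$, this follows from (A.4) and Lemma A.2 with $\chi_i=\sqrt mJ^{-1/2}G_i$. If $m\ge d_N$ is fixed, the vectors $\sqrt{m/N}\,G_i$ converge in law to independent $\mathcal N(0,\Omega)$ vectors. These span $\mathcal H^N$ almost surely, and the claim follows again.

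Next, $\|\hat{\mathsf X}-\mathsf X_G\|^2=O_p(M)=o_p(\tau)$ and $\mathsf W=I+o_p(1)$. Hence
$$J\preceq O_p(1)\hat J.\tag{B.3}$$
Since $\|\mathsf W^{1/2}\hat{\mathsf X}\hat J^{-1/2}\|\le1$, (B.1)–(B.3) give
$$\|(\hat f-f)\hat J^{1/2}\|_{\rm HS}\le\|\mathsf U\mathsf W^{1/2}\|_{\rm HS}+\tau\|f\hat J^{-1/2}\|_{\rm HS}=O_p(\sqrt M+b).$$
A second use of (B.3) completes the proof. ∎

**Proof of Corollary 4.1.** For $h\in\mathcal H^S$,
$$\mathbb E[\langle\Delta\tilde x_t,h\rangle\Delta\tilde x_{t-\ell}]=d_\ell(h)-d_{\ell-1}(h),$$
and $d_\ell(h)\to0$. Thus (3) is equivalent to injectivity of $\Omega+D_\infty$.

The stated tuning gives $M=2$, $N\asymp m\asymp T^{2/3}$ and $k=o(m)$. By Theorem 4.1,
$$\|\hat f-f\|_{\rm HS}^2=O_p\big(\tau^{-1}+\|f(J/\tau)^{-1/2}\|_{\rm HS}^2\big).$$
For large $T$, $J/\tau\succeq(N/\tau)(\Omega+D_\infty)+I/2$, and $N/\tau\to\infty$. Under (3), the last norm tends to zero by the spectral theorem and dominated convergence.

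If $h\ne0$ violates (3), fix $\varphi\ne0$. Replace $f$ by $f+h\otimes\varphi$ and $\tilde u_t$ by $\tilde u_t-\langle\tilde\eta_t,h\rangle\varphi$, and adjust $\mu$. The data are unchanged, and Assumptions 1 and E still hold. ∎

### B.2 Proofs of the results in Section 4.3

**Proof of Theorem 4.2.** Rescale $\zeta$ so that $\theta=1$. Then $h=J^{-1/2}\zeta$ is a unit vector and $\|\mathsf a\|\le1$.

*Step 1: reduction to independent blocks.* Define $\mathsf X$ like $\mathsf X_G$, with $X_i^\circ$ in place of $G_i$. Put
$$\tilde J=\mathsf X^*\mathsf X+\tau I,\qquad r=\tilde J^{-1}\zeta=J^{-1/2}Qh.$$
Then $\|\mathsf Xr\|^2+\tau\|r\|^2=\langle h,Qh\rangle=O_p(1)$. By (A.1), (B.2) and $m=o(L)$, $\|\hat{\mathsf X}-\mathsf X\|^2=O_p(n)$. Assumption 3 therefore gives $\|(\mathsf W\hat{\mathsf X}-\mathsf X)r\|=o_p(M^{-1/2})$.

We have the identity
$$\hat J^{1/2}(\hat r-r)=-\hat J^{-1/2}\hat{\mathsf X}^*(\mathsf W\hat{\mathsf X}-\mathsf X)r-\hat J^{-1/2}(\hat{\mathsf X}-\mathsf X)^*\mathsf Xr.$$
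Here $\|\hat J^{-1/2}\hat{\mathsf X}^*\|=O_p(1)$, and the last term is $O_p(\sqrt{n/\tau})$. Hence
$$\|\hat J^{1/2}(\hat r-r)\|+\|\mathsf W\hat{\mathsf X}\hat r-\mathsf Xr\|=o_p(M^{-1/2}).\tag{B.4}$$
By (B.1)–(B.4) and $b^2=o(M)$,
$$\hat f(\zeta)-f(\zeta)=\mathsf U\mathsf Xr-\tau fr+o_p(1).$$

*Step 2: linear representation and bias.* We have
$$\mathsf U\mathsf Xr=\sum_i\langle g_i,Qh\rangle U_i+\mathsf U_S\sqrt T\Gamma J^{-1/2}Qh.$$
In the first term, replacing $U_i$ by $U_i^\circ$ costs $O_p(\sqrt{m/L})$ by the Cauchy–Schwarz inequality. Lemma A.3(iii) then applies.

Since $\|\sqrt T\Gamma J^{-1/2}\|\le1$, Lemma A.3(i) and (B.2) show that the second term is $\mathsf U_S\mathsf a+o_p(1)$. Moreover,
$$\mathsf U_S\mathsf a=m^{-1/2}\sum_i\beta_i,\qquad\beta_i=L^{-1/2}\sum_{t\in B_i}\langle\mathsf a,z_t\rangle\Delta\tilde u_t.$$
Lemma A.1 gives $\|\beta_i\|_{p/2}\le C$ and $\|\beta_i-\beta_i^\circ\|_{p/2}\le CL^{-1/2}$. Replacing $\beta_i$ by $\beta_i^\circ$ thus also costs $O_p(\sqrt{m/L})$.

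Finally, Lemma A.3(ii) gives $\tau fr=\tau fJ^{-1/2}\bar Qh+O_p(b/\sqrt m)$, and $b^2=o(m)$. With $\gamma_i=\sqrt m\langle g_i,h\rangle$, we obtain
$$\hat f(\zeta)-f(\zeta)-\mathsf B_T\zeta=m^{-1/2}\sum_i\mathsf s_i+o_p(1),\qquad\mathsf s_i=\gamma_iU_i^\circ-\mathbb E[\gamma_iU_i^\circ]+\beta_i^\circ,\tag{B.5}$$
where
$$\mathsf B_T=(\rho S_0-\tau fJ^{-1/2})\bar QJ^{-1/2}.$$
The bound (8) follows from (A.5).

We may also write
$$\mathsf B_T=(\rho m\mathbb E[X_1^\circ\otimes U_1^\circ]-\tau f)\bar J^{-1},\qquad\bar J=\rho m\mathbb E[X_1^\circ\otimes X_1^\circ]+TD+\tau I.$$
By (A.3), the first factor has norm $O(\tau)$. If $z_t=0$, then $\|\bar J-\rho N\Omega\|=O(\tau)$ and $\bar J\succeq\tau I$. Hence $\rho N\bar J^{-1}\Omega=I-\bar J^{-1}(\bar J-\rho N\Omega)$ is bounded, and $\|\mathsf B_T\Omega\|\le C\tau/N$.

*Step 3: Gaussian approximation.* The $\mathsf s_i$ are iid, centered and bounded in $L^{p/2}$. Suppose first that $\dim\mathcal H_y<\infty$.

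Let $\gamma'=\sqrt m\langle J^{-1/2}G_1,h\rangle$. Replacing $(\gamma_1,U_1^\circ,\beta_1^\circ)$ by $(\gamma',U_1,\beta_1)$ changes $\mathsf s_1$ by $o(1)$ in $L^2$. Each of the three new variables is a sum over $B_1$ of a centered causal process, with coefficients $O(L^{-1/2})$. The underlying processes are bounded in $[\cdot]_p$, $[\cdot]_p$ and $[\cdot]_{p/2}$, respectively. Lemma A.1(iii) gives, coordinatewise,
$${\rm cum}(\gamma',U_1,\beta_1)=O(L^{-1/2}),\qquad{\rm cum}(\gamma',\gamma',U_1,U_1)=O(L^{-1}).$$
The same lemma, together with $|\sum_s\psi_s\psi_{s+j}-w|\le3w|j|/L$, gives
$$\mathbb E[U_1\otimes U_1]=w\,{\rm lrv}(\tilde u_t)+O(L^{-1}),\qquad\mathbb E[\beta_1\otimes\beta_1]={\rm lrv}(\langle\mathsf a,z_t\rangle\Delta\tilde u_t)+O(L^{-1}).$$
By (A.2), $\mathbb E[\gamma'U_1]=O(w\sqrt{m/\tau})=o(1)$. Also $\mathbb E\gamma'^2=\langle Ah,h\rangle=N\|\Omega^{1/2}J^{-1}\zeta\|^2$. Expanding moments in cumulants now yields
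$$\mathbb E[\mathsf s_1\otimes\mathsf s_1]=V+o(1).$$
Lyapunov's theorem, applied along subsequences on which $V$ converges, proves (6).

For general $\mathcal H_y$, let $\Pi_d$ be finite-rank orthogonal projections increasing to $I$. The variables $\mathsf s_i$, $U_i$ and $\beta_i$ are linear in $\tilde u$. Their images under $I-\Pi_d$ have $L^2$ norm at most $C[(I-\Pi_d)\tilde u]_p$, uniformly in $T$. The same bound holds for $\|V-\Pi_dV\Pi_d\|_{\rm tr}$. It tends to zero as $d\to\infty$ by dominated convergence, so (6) follows in general.

This truncation and the weak law of large numbers also give, in trace norm,
$$\frac1m\sum_iU_i\otimes U_i=w\,{\rm lrv}(\tilde u_t)+o_p(1),\qquad\frac1m\sum_i\beta_i\otimes\beta_i={\rm lrv}(\langle\mathsf a,z_t\rangle\Delta\tilde u_t)+o_p(1).\tag{B.6}$$
Here the law of large numbers is applied to $U_i^\circ$ and $\beta_i^\circ$, whose squared norms are bounded in $L^{p/4}$.

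*Step 4: covariance estimation.* Put $H=\hat f-f$. We claim that
$$\|H\hat J^{1/2}\|_{\rm HS}^2=o_p(m),\qquad\|H\|_{\rm HS}^2=o_p(1/n).\tag{B.7}$$
The second bound follows from Theorem 4.1. For the first, use (B.1). The instrumental and penalty terms contribute $O_p(\sqrt n+b)$ to $\|H\hat J^{1/2}\|_{\rm HS}$. The remaining term is
$$\Big\{\sum_iX_i^\circ\otimes U_i^\circ+\sum_iX_i\otimes(U_i-U_i^\circ)+\sum_i(X_i-X_i^\circ)\otimes U_i^\circ\Big\}\hat J^{-1/2}.$$
Its three parts have Hilbert–Schmidt norms
$$O_p(\sqrt{1+k}+\|S_0\|_{\rm HS}),\qquad O_p(\sqrt{m/L}),\qquad O_p(wm/\sqrt{L\tau}).$$
All these contributions are $o_p(\sqrt m)$, which proves (B.7). In particular,
$$m^{-1}\sum_i\|\hat U_i-U_i\|^2=m^{-1}\sum_i\|HX_i\|^2=o_p(1).$$

By (B.3), (B.4) and Lemma A.3(i), $\hat\theta\to_p1$ and $\|\hat{\mathsf a}-\mathsf a\|^2=o_p(1/n)$. The same results give
$$\sum_i\langle X_i,\hat r\rangle^2=\sum_i\langle g_i,h\rangle^2+o_p(1)=\langle Ah,h\rangle+o_p(1).$$

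Define
$$F_i=L^{-1/2}\sum_{t\in B_i}z_t\otimes\Delta\tilde u_t,\qquad F_i'=L^{-1/2}\sum_{t\in B_i}(z_t\otimes\Delta\tilde x_t-\Gamma^*).$$
Both have expected squared Hilbert–Schmidt norm $O(n)$, and
$$\hat\beta_i-\beta_i=F_i(\hat{\mathsf a}-\mathsf a)-HF_i'\hat{\mathsf a}-\sqrt L\,H\Gamma^*\hat{\mathsf a}.$$
Also $L\|H\Gamma^*\|_{\rm HS}^2\le m^{-1}\|HJ^{1/2}\|_{\rm HS}^2=o_p(1)$. Hence $m^{-1}\sum_i\|\hat\beta_i-\beta_i\|^2=o_p(1)$. These bounds, (B.6) and the Cauchy–Schwarz inequality prove (7). ∎

**Proof of Corollary 4.2.** By (8), the bias is $o(\theta^{1/2})$. Every sequence $\zeta_T$ has a subsequence along which $\langle V\varphi,\varphi\rangle/\theta$ converges to some $\sigma^2<\infty$. Along it, the error divided by $\theta^{1/2}$ converges in law to $\mathcal N(0,\sigma^2)$. The half-width in (i), divided by $\theta^{1/2}$, converges in probability to $x(\sigma^2+\epsilon)^{1/2}$. This proves (i), and (ii) follows in the same way.

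For (iii), note that $N\sim T^2/(12m)$ and $\|D\|\le C$. Thus $\Omega\preceq J/N\preceq\Omega+o(1)I$, and the spectral theorem gives $N\theta\to\|\zeta_0\|^2$. Since $\theta\le\|\zeta_0\|\,\|\Omega^{1/2}J^{-1}\zeta\|$,
$$1\ge\frac{N\|\Omega^{1/2}J^{-1}\zeta\|^2}{\theta}\ge\frac{N\theta}{\|\zeta_0\|^2}\to1.$$
By (5), $\|\mathsf a\|^2/\theta\to0$. Hence $V/\theta\to{\rm lrv}(\tilde u_t)$ in trace norm, and (9) follows from (6). ∎

### B.3 Proofs of the results in Section 4.4

**Proof of Theorem 4.3.** Put $f=\sum_{j\le K}\vartheta_jv_j\otimes\varphi$, with prior $\vartheta\sim\mathcal N(0,\sigma_K^2I_K/(2K))$. The prior probability of $\mathcal F$ is at least $\mathbb P\{\chi_K^2\le2K\}$, which tends to one.

Let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_K)$. Taking the intercepts to be known, the design matrix is $\mathbf S\Lambda^{1/2}$, where the $K$ columns of $\mathbf S$ are independent standard Gaussian random walks of length $T$. The posterior of $\vartheta$ is Gaussian. By the definition of $K$, its covariance satisfies
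$$\Sigma=(\Lambda^{1/2}\mathbf S'\mathbf S\Lambda^{1/2}+2K\sigma_K^{-2}I)^{-1}\succeq\Lambda^{-1/2}(\mathbf S'\mathbf S+2T^2K^{-1}I)^{-1}\Lambda^{-1/2}.$$

Split $\{1,\dots,T\}$ into $\lfloor K/2\rfloor$ intervals of length at most $CT/K$. Replace each row of $\mathbf S$ by the first row of its interval. The resulting matrix has rank at most $K/2$, and its expected squared Hilbert–Schmidt distance from $\mathbf S$ is at most $T\cdot K\cdot CT/K=CT^2$.

By the Eckart–Young theorem, the sum of the $\lceil K/2\rceil$ smallest eigenvalues of $\mathbf S'\mathbf S$ has mean at most $CT^2$. The $\lceil K/4\rceil$th smallest eigenvalue is therefore $O_p(T^2/K)$.

Let $\Pi$ project onto the eigenvectors of the $\lceil K/4\rceil$ smallest eigenvalues. For some $c_1>0$, with probability at least $1-\epsilon/4$,
$$\Sigma\succeq c_1KT^{-2}\Lambda^{-1/2}\Pi\Lambda^{-1/2}.\tag{B.8}$$
The eigenvalues of $\mathbf S'\mathbf S$ are almost surely distinct, and its law is rotation invariant. Hence $\Pi$ is uniformly distributed, and $\|\Pi a\|^2/\|a\|^2\to_p1/4$ uniformly over nonrandom $a\ne0$.

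Take $a=(\langle\zeta,v_j\rangle/\sqrt{\lambda_j})_{j\le K}$. With probability at least $1-\epsilon/2$ for large $T$, the posterior variance of $\langle f(\zeta),\varphi\rangle$ is at least $c_1K\|a\|^2/(8T^2)$. A normal law with variance $\sigma^2$ gives mass at most $x/\sigma$ to any interval of half-length $x$. Averaging over the data and choosing $c$ small proves the first bound.

For the second bound, intersect the range of $\Pi$ with the coordinate subspace indexed by $j\ge\lceil K/8\rceil$. The intersection has dimension at least $K/8$. Thus $\Pi\Lambda^{-1}\Pi$ has at least $K/8$ eigenvalues no smaller than $1/\lambda_{\lceil K/8\rceil}$, and so does $\Lambda^{-1/2}\Pi\Lambda^{-1/2}$.

On the event (B.8), Anderson's inequality shows that the posterior law of $\|\check f-f\|_{\rm HS}^2$ stochastically dominates that of
$$\frac{c_1K}{T^2\lambda_{\lceil K/8\rceil}}\,\chi^2_{\lceil K/8\rceil}.$$
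The law of large numbers completes the proof. ∎

**Proof of Corollary 4.3.** We have $N\asymp K^{2s+\alpha+2}/m$, $\tau\asymp K^{2s+2}/m$ and $M=m+1$. Hence $M=o(\tau)$ in both parts. Since $2s\le\alpha$,
$$k=\sum_j\frac{\lambda_j}{\lambda_j+K^{-\alpha}}\le CK,\qquad b^2=\tau\sum_j\frac{K^{-\alpha}\|f(v_j)\|^2}{\lambda_j+K^{-\alpha}}\le C\tau K^{-2s}\le\frac{CK^2}{m}.$$

In (i), Theorem 4.1 gives $\|\hat f^N-f^N\|_{\rm HS}^2=O_p(K/\tau)=O_p(K^{-2s})$. Its proof depends on the model only through the moment bounds, so this rate is uniform over $\mathcal F$. It matches the order $K^{\alpha+2}/T^2\asymp K^{-2s}$ in Theorem 4.3.

In (ii), the condition $2s+\alpha>2$ gives $K=o(\sqrt T)$, so admissible $m$ exist. The displayed bounds verify Assumption 3. Since $\tau=o(N)$, the limits of $N\theta$ and $V/\theta$ are those found in the proof of Corollary 4.2(iii). For $\zeta\in{\rm ran}\,\Omega$, the last assertion of Theorem 4.2 gives
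$$N\|\mathsf B_T\zeta\|^2\le C\tau^2/N\asymp K^{2s+2-\alpha}/m\le K/m\to0.$$
The conclusion follows from (6). ∎
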